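# Publicly-Detectable Watermarks Cannot Pool Evidence: A Tight Square-Root Forgery Attack

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a forgery attack on every publicly-detectable watermark that uses its language model as a black box. Suppose the scheme works for all models with $h$ bits of min-entropy per token, and recognizes any $k$ excerpts of $n$ tokens each, cut from a long response. On some such model, one response and $2^{hn/2}\cdot\mathsf{poly}$ detector calls suffice to forge. The exponent does not depend on $k$, so many short excerpts cannot replace one long one. The factor $1/2$ shows that surviving even a single crop doubles the amount of text required, as it does in the scheme of Fairoze et al. A matching protocol shows that no generic attack has a smaller exponent.

## 1 Introduction

A secret-key watermark detector can add up weak evidence from many places. In the schemes of Aaronson (2023) and Kirchenbauer et al. (2023), every surviving phrase contributes to a score. A collection of short quotations can therefore be flagged even when no single quotation would be.

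Fairoze et al. (2025a) showed how to publish the detector without enabling forgery, by planting digital signatures in the text. Their scheme detects any text that preserves $\delta_r$ consecutive tokens of a response. Conversely, any accepted text must copy $\delta_s$ consecutive tokens. This guarantee has two costs:

1. **No pooling:** Fragments too short to hold a signature count for nothing, however many survive.
2. **A factor of two:** An intact response is detected from $\delta_c$ tokens, but an excerpt needs $\delta_r=2\delta_c$, because it may begin in the middle of a signature.

Both costs look like artifacts of placing signatures end to end. One could hope to remove them with overlapping signatures, rateless codes, aggregation, or an obfuscated statistical detector. Fairoze et al. close by asking about the theoretical limits of public detection, and we study the following instance:

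> *Can an unforgeable public detector recognize shorter excerpts, at least when it is given many of them?*

We show that both costs are inherent. Let $h$ be the min-entropy per token and $\lambda$ the security parameter.

1. **Lower bound (Theorem 3.1).** If any $k$ excerpts of $n$ tokens are detected, one can forge in time $2^{h(n-\delta_s)/2}\mathsf{poly}(\lambda)$. Hence $\kappa$ bits of security require
$$n\ \ge\ \delta_s+\frac{2\kappa-O(\log\lambda)}{h}\qquad\text{for every polynomial }k.$$
The attack is unconditional and uses only the detector's yes/no answers.
2. **Tightness (Theorem 4.1).** Signatures of $\lambda_\sigma$ bits give a distortion-free scheme with $n=\delta_s+(2+o(1))\lambda_\sigma/h$. With ideal signatures this meets the lower bound, including its leading constant.
3. **Separation (Proposition 4.3).** If the forger cannot call the detector, excerpts of polylogarithmic length can be pooled to give $(1-o(1))hkn$ bits of security.

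For comparison, exhaustive search suggests only $hkn\ge\kappa$. We know of no earlier result that rules out pooling or establishes the factor of two.

## 2 Security Model

### 2.1 Preliminaries

Logarithms are base 2. The vocabulary is $\mathcal T=\{0,1\}^v$, with $2^v\le\mathsf{poly}(\lambda)$. We write $x[p:p']$ for tokens $p+1,\dots,p'$ of $x$, and $x[:p]$ for its first $p$ tokens. A *window* is a contiguous substring. A *model* maps a prompt and a token prefix to a distribution on $\mathcal T$.

The quantities $k,n,N,T$ below are polynomially bounded. All statements are for sufficiently large $\lambda$.

### 2.2 Assumptions

We use the entropy assumption of Fairoze et al. Fix positive integers $\ell,\alpha$ and put $h=\alpha/\ell$. We suppose $h\le0.99v$, so that the assumption does not force text to be nearly uniform.

**Assumption 2.1.** After any prompt and prefix, the next $\ell$ tokens have min-entropy at least $\alpha$.

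We call such models *admissible*. A scheme consists of polynomial-time algorithms $\mathsf{Setup}$, $\mathsf{Watermark}_{\mathsf{sk}}$ and $\mathsf{Detect}_{\mathsf{pk}}$. The detector is deterministic and outputs 0 or 1. The second assumption formalizes model agnosticity.

**Assumption 2.2.** Only $\mathsf{Watermark}$ accesses the model. It requests at most $T$ next-token distributions, at prefixes of its choice. It returns a response of $N$ tokens that has positive probability under the model.

Lookahead, backtracking and distortion are all allowed. A scheme with negligible distortion meets the support condition up to negligible error, since a distinguisher can check it.

### 2.3 Entity Interaction

The provider generates the keys and answers prompts. Our forger requests one response and afterwards only calls the detector. The attack therefore also works relative to any oracle that is independent of the model.

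### 2.4 Definitions

**Definition 2.3 (Robustness).** A *$(k,n)$-collage* of $x$ is a concatenation of $k$ disjoint $n$-token windows of $x$, in their original order. A scheme is *$(k,n)$-robust* if, for every admissible model and prompt, all such collages of the response are accepted except with negligible probability.

A collage is made by deletions alone. The $\delta_r$-robustness of Fairoze et al. implies $(1,\delta_r)$-robustness, by a union bound over positions.

**Definition 2.4 (Unforgeability).** A *$\delta_s$-forgery* is an accepted text that shares no $\delta_s$-token window with any response the forger received. A scheme has *$\kappa$ bits of security* if, on every admissible model, no algorithm running in time $2^\kappa$ finds one with probability at least $1/2$.

**Definition 2.5 (Distortion-freeness).** A scheme is *distortion-free* if no efficient algorithm without the keys can distinguish the watermarking oracle from ordinary sampling with non-negligible advantage.

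## 3 Attack

### 3.1 Technical Overview

This overview is informal and ignores polynomial factors. The hard model permits about $2^h$ randomly chosen tokens after each prefix. Put $g=n-\delta_s$. To forge one excerpt, we must replace roughly its last $g$ tokens.

**One excerpt.** Let $\rho$ be the probability that a uniform replacement is accepted. *Guessing* then costs $1/\rho$.

Alternatively, we can invent a random tree of continuations with branching factor $2^h$. It could have been the model's own tree, so it tends to contain a path along which every window is accepted. We *slide* the window down the tree and discard rejected branches.

At depth $j$, the last $g$ tokens consist of $g-j$ genuine tokens and $j$ invented ones. The watermarker can bias the genuine tokens by a factor of only $2^{h(g-j)}$, and the tree has $2^{hj}$ nodes at this depth. So about $\rho2^{hg}$ nodes survive at most. The costs of guessing and sliding multiply to $2^{hg}$, and one of them is at most $2^{hg/2}$.

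**Many excerpts.** Replacing excerpts one by one can fail. The detector may accept a worthless first replacement on the strength of the remaining genuine excerpts, and we get stuck later.

Instead, we keep a test for each of the $k$ slots, which all genuine windows for that slot pass. We forge against each test separately. If the assembled texts are rejected, a hybrid argument yields a stricter test that removes a noticeable fraction of our candidates. This can happen only polynomially often.

**Dependence on the response.** The tests depend on the response, and so does the set of strings we must avoid copying. The tests have short descriptions, which permits a union bound. The forbidden set does not, but we show that only a short list of its upcoming members matters.

### 3.2 The Hard Model

View a response as a bit string. Call bit position $i$ *free* if $\lfloor ih/v\rfloor>\lfloor(i-1)h/v\rfloor$, and *forced* otherwise. Let $\xi$ be a random function from bit strings to bits. The model ignores its prompt, draws free bits uniformly, and sets each forced bit to $\xi$ of all preceding bits.

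Any $\ell$ consecutive tokens contain exactly $\alpha$ free bits, so the model is admissible for every $\xi$. Any $r$ consecutive tokens contain at least $r(v-h)-1$ forced bits.

**Parameters.** Set
$$K=2\lambda N^2(T+1),\qquad \Delta=3\lambda N^2K.$$
Let $b$ be the least integer for which $q:=2^{b(v-h)}\ge4\lambda N^4K$. Since $h\le0.99v$, we have $bv=O(\log\lambda)$. Assume $6b\le\delta_s\le n$, and define
$$\Sigma=\mathcal T^{2b},\qquad Q=\lfloor q^2\rfloor,\qquad B=\frac{|\Sigma|}{Q},\qquad G=\Big\lceil\frac{n-\delta_s}{2b}\Big\rceil+2,\qquad S=\lceil B^{G/2}\rceil.$$
Then $|\Sigma|$ is polynomial and $0\le n-2bG\le\delta_s-4b$. Also $B\le2^{2bh}(1+1/Q)$ and $G\le Q$, so
$$S\le 2^{h(n-\delta_s)/2}\,\mathsf{poly}(\lambda).\tag{1}$$

**Letters and atoms.** Elements of $\Sigma$ are *letters*. Subscripts on the response count letters, so $x_{\le t}=x[:2bt]$. The *atoms* of $x$ are its blocks $x[ib:(i+1)b]$, and $X$ denotes the set of them.

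For $\Gamma\subseteq\mathcal T^b$, let $F(\Gamma)$ be the set of letters that have no window in $\Gamma$. Any $2b$ consecutive tokens of $x$ contain an atom. Hence a letter in $F(X)$ occurs nowhere in $x$, at any offset.

**Segments.** Cut $x$ into segments of $2\lceil n/2b\rceil$ letters, each at most $3n$ tokens long. The number $a$ of letters of $x$ preceding a segment's midpoint is its *launch point*. Write $\mathsf{last}(u)$ for the last $n$ tokens of $u$, and let
$$W(a)=\{\mathsf{last}(x_{\le a+j}):1\le j\le G\}.$$
These windows all lie inside the segment.

### 3.3 Single-Excerpt Algorithm

Fix a *test* $A\subseteq\mathcal T^n$. For a string $u$ of letters, define
$$C_j(u,\Gamma)=\{y\in F(\Gamma)^j:\mathsf{last}(uy)\in A\},$$
$$P(u,\Gamma)=\{y\in\Sigma^G:y_{\le j}\in C_j(u,\Gamma)\text{ for }1\le j\le G\}.$$
We take $C_j$ to be empty if $uy$ would have fewer than $n$ tokens.

To draw a *random tree*, mark each nonempty string of at most $G$ letters independently with probability $1/Q$. Keep the strings whose nonempty prefixes are all marked. Let $\pi(u,\Gamma)$ be the probability that the tree contains a member of $P(u,\Gamma)$.

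**Algorithm 1: $\mathsf{Extend}(x,a,A)$**

1. *Guess.* For each $j=1,\dots,G$, draw $S$ uniform strings $y\in\Sigma^G$. Whenever $y\in C_G(x_{\le a+j-G},X)$, append $\mathsf{last}(x_{\le a+j-G}\,y)$ to a list $Y_1$. If $Y_1$ is nonempty, return a uniform entry.
2. *Slide.* Take $4\Delta$ independent random trees. A non-root node $y$ is *live* if $y_{\le j}\in C_j(x_{\le a},X)$ for all $1\le j\le|y|$. Let $Y_2$ list $\mathsf{last}(x_{\le a}y)$ for all live nodes of depth $G$.
3. Enumerate the live nodes breadth-first, drawing marks as needed. Return $\bot$ if their number exceeds $24\Delta^2GS$ or if $Y_2$ is empty. Otherwise return a uniform entry of $Y_2$.

This takes $S\cdot\mathsf{poly}(\lambda)$ steps and membership queries to $A$.

### 3.4 Collage Algorithm

Put
$$\Lambda=nv+\lambda,\quad R=33k^2\Lambda,\quad s=8k^3\Lambda,\quad D_0=2Rsk\Lambda,\quad m=2\lambda D_0.$$
These quantities do not depend on $N$ or $T$, and $3nkm\le(kn\lambda)^7$. Divide the first $km$ launch points into $k$ consecutive groups of size $m$. Let $W_i$ be the union of the sets $W(a)$ over group $i$.

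A *trial for slot $i$* picks a uniform launch point $a$ in group $i$ and runs $\mathsf{Extend}(x,a,A_i)$, where $A_i$ is that slot's current test.

**Algorithm 2: $\mathsf{Forge}(x)$**

Start with $A_1=\dots=A_k=\mathcal T^n$, and repeat the following for at most $R$ rounds.

1. For each $r\le s$ and $i\le k$, run trials for slot $i$ until one returns a window $y_i^r$. Abort after $\lambda$ consecutive failures.
2. If some row $y_1^r\cdots y_k^r$ is accepted, output it and stop.
3. For $i=k,k-1,\dots,1$, define
$$f_i(w)=\frac1s\sum_{r=1}^s\mathsf{Detect}(y_1^r\cdots y_{i-1}^r\;w\;w_{i+1}\cdots w_k).$$
Choose $w_i\in W_i$ to minimize $f_i$, and put $\theta_i=f_i(w_i)$.
4. If the collage $w_1\cdots w_k$ is rejected, output it and stop.
5. Replace each $A_i$ by $\{w\in A_i:f_i(w)\ge\theta_i\}$.

By the choice of $\theta_i$, the inclusion $W_i\subseteq A_i$ always holds.

### 3.5 Formal Guarantees of the Attack

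**Theorem 3.1.** Consider a scheme satisfying Assumption 2.2, and let $6b\le\delta_s\le n$, where $b=O(\log\lambda)$ is as above. Suppose that $N\ge(kn\lambda)^7$, or that $k=1$ and $N\ge3n$. There are an admissible model and an algorithm that, given one response, runs in time
$$2^{h(n-\delta_s)/2}\,\mathsf{poly}(\lambda)$$
and with probability $1-O(1/\lambda)$ outputs either a $\delta_s$-forgery or a rejected $(k,n)$-collage of the response.

In particular, if the scheme is $(k,n)$-robust and has $\kappa$ bits of security, then $h(n-\delta_s)\ge2\kappa-O(\log\lambda)$.

The theorem follows from five lemmas. Throughout, fix the keys and any oracles the scheme uses. Let $\mu$ be the law of the response $x$, over $\xi$ and the watermarker's coins. Call a prefix of $x$ *regular* if
$$\mu\big(x[p:p']\,\big|\,x[:p]\big)\le K\,2^{-(p'-p)(v-h)}$$
for all $p<p'$ up to its length. In a regular prefix, $b$ tokens have conditional probability at most $K/q$, and $j$ letters have conditional probability at most $KQ^{-j}$.

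**Lemma 3.2 (Unpredictability).** The response is regular with probability at least $1-1/\lambda$.

*Proof.* Fix $p$, $r$ and a function $\varphi:\mathcal T^p\to\mathcal T^r$. For $u\in\mathcal T^p$, let $\xi_u$ be the restriction of $\xi$ to strings beginning with $u$. A model query reads $\xi_u$ only if its prefix begins with $u$.

List the distinct $u\in\mathcal T^p$ that begin a queried prefix or the final response, in order of first appearance. There are at most $T+1$. When $u$ first appears, $\xi_u$ is still uniform. So $\varphi(u)$ has all its forced bits correct with probability at most $2^{1-r(v-h)}$. Since the response is in the model's support,
$$\Pr\big[x[p:p+r]=\varphi(x[:p])\big]\le2(T+1)2^{-r(v-h)}.$$

Take $\varphi$ to be the most likely continuation under $\mu$. The left side is then the expected maximum conditional probability. By Markov's inequality, regularity fails at $(p,p+r)$ with probability at most $2(T+1)/K=1/(\lambda N^2)$. There are at most $N^2$ pairs. ∎

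We will twice use the following form of the chain rule.

> **(Product rule.)** Let $p_1<p_1'\le p_2<p_2'\le\cdots\le p_c<p_c'$, and let $E_i$ be an event determined by $x[:p_i']$. Suppose that, given any $x[:p_i]$, the probability that $E_i$ holds and $x[:p_i']$ is regular is at most $\epsilon$. Then the probability that $x$ is regular and all the $E_i$ hold is at most $\epsilon^c$.

The next lemma is the second-moment bound for percolation on trees (Lyons, 1992), adapted to our setting.

**Lemma 3.3 (Survival).** Let $P\subseteq\Sigma^G$ and condition on $x_{\le a}$. Let $\sigma$ be the probability that the next $G$ letters form a member of $P$ and $x_{\le a+G}$ is regular. Then a random tree contains a member of $P$ with probability at least $\sigma/(NK)$.

*Proof.* Assume $\sigma>0$. For $y\in P$, let $\omega(y)$ be its contribution to $\sigma$. By regularity, the total weight of the strings extending any given $j$-letter prefix is at most $KQ^{-j}$. Put
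$$Z=Q^G\sum_{y\in P}\omega(y)\,\mathbf 1[y\text{ is in the tree}].$$
Then $\mathrm E[Z]=\sigma$. Two strings whose longest common prefix has $j$ letters are both in the tree with probability $Q^{j-2G}$. Therefore
$$\mathrm E[Z^2]\le\sum_y\omega(y)\sum_{j=0}^GQ^j\cdot KQ^{-j}\le\sigma NK.$$
By Cauchy–Schwarz, $\Pr[Z>0]\ge\mathrm E[Z]^2/\mathrm E[Z^2]\ge\sigma/(NK)$. ∎

**Approximating the forbidden set.** The following process is used only in the analysis. Given $A$, $u$ and $\Gamma$, consider two distributions, omitting either one if it is undefined:

- a uniform element of $C_G(u,\Gamma)$;
- the lexicographically first member of $P(u,\Gamma)$ in a random tree, conditioned on there being one.

A $b$-token string is *heavy* if, under one of these distributions, it occurs inside a letter of the sample with probability at least $1/(2N)$. A sample contains at most $N$ strings of $b$ tokens, so at most $4N^2$ strings are heavy. No heavy string belongs to $\Gamma$.

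Start with $\Gamma=\emptyset$. For $t=0,1,\dots$, first insert the atoms of $x_{\le t}$. Then, while some member of $X$ is heavy for $(A,x_{\le t},\Gamma)$, insert the first such member. Call each insertion of this second kind a *hint*. Let $\Gamma_t$ be the set at the end of step $t$.

The sets $\Gamma_t$ increase with $t$ and are contained in $X$. At the end of step $t$, none of the at most $N$ members of $X$ is heavy. A sample from either distribution thus lies in $F(X)^G$ with probability at least $1/2$. This gives
$$|C_G(x_{\le t},X)|\ge\tfrac12|C_G(x_{\le t},\Gamma_t)|,\qquad \pi(x_{\le t},X)\ge\tfrac12\pi(x_{\le t},\Gamma_t).\tag{2}$$

In the next two lemmas, $D\ge0$ is an integer and $\mathcal F$ is a family of at most $2^D$ tests, fixed before $x$ is drawn.

**Lemma 3.4 (Few hints).** The probability that $x$ is regular and some $A\in\mathcal F$ needs more than $D$ hints is at most $1/\lambda$.

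*Proof.* Give each hint a *record* consisting of its step $t$, its lexicographic rank among the currently heavy strings, and a position $p$ at which it is an atom of $x$. There are at most $4N^4$ possible records.

A hint is not already in $\Gamma$. Hence $p\ge2bt$, and different hints occupy disjoint blocks of $x$.

Fix $A$ and the first $D+1$ records. Replaying the process from these records computes each hint from the corresponding $x_{\le t}$ alone. Each record therefore asserts that $x[p:p+b]$ equals a fixed function of $x[:p]$. Sort the assertions by $p$ and apply the product rule with $\epsilon=K/q$. A union bound gives probability at most
$$2^D(4N^4K/q)^{D+1}\le2^D\lambda^{-(D+1)}\le1/\lambda.\qquad∎$$

**Lemma 3.5 (Forging against a test).** With probability at least $1-3/\lambda$ over $x$, the following holds for every $A\in\mathcal F$. For all but at most $\lambda D$ of the launch points $a$ with $W(a)\subseteq A$, the algorithm $\mathsf{Extend}(x,a,A)$ returns a window with probability at least $1/2$.

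*Proof.* Call a test in $\mathcal F$, together with a sequence of at most $D$ records, an *advice string*. There are at most $2^D(4N^4+1)^D\le2^{\lambda D}$ of these.

Fix one. Replaying it defines $\Gamma_t$ as a function of $x_{\le t}$. If the replay up to step $t$ is ill-formed or yields more than $N$ strings, use $\Gamma_t=\emptyset$. Call a launch point $a$ *exceptional* if one of the following holds.

- **(E1)** For some $t$ with $a-G\le t<a+G$, the letter $x_{t+1}$ is outside $F(\Gamma_t)$.
- **(E2)** For some $1\le j\le G$ and $t=a+j-G$, the letters $x_{t+1},\dots,x_a$ are in $F(\Gamma_t)$ and
$$|C_j(x_{\le a},\Gamma_t)|>\Delta Q^{j-G}|C_G(x_{\le t},\Gamma_t)|.$$
- **(E3)** We have $x_{a+1}\cdots x_{a+G}\in P(x_{\le a},\Gamma_a)$, but $\pi(x_{\le a},\Gamma_a)<1/\Delta$.

*Exceptional points are rare.* Condition on $x_{\le a-G}$. We bound the probability of each event jointly with the regularity of $x_{\le a+G}$.

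For (E1), at one of at most $N$ offsets, the next $b$ tokens must fall in an already determined set of size at most $N$. The probability is at most $N^2K/q$.

For (E2), fix $j$ and $u=x_{\le t}$. By definition,
$$\sum_{z\in F(\Gamma_t)^{G-j}}|C_j(uz,\Gamma_t)|=|C_G(u,\Gamma_t)|.$$
So at most $Q^{G-j}/\Delta$ strings $z$ cause (E2). Each contributes at most $KQ^{j-G}$. Summing over $j$ gives at most $NK/\Delta$.

For (E3), condition on $x_{\le a}$. Lemma 3.3 bounds the probability by $NK/\Delta$.

The three bounds total at most $1/(\lambda N)$. Launch points are at least $2G$ letters apart, so the product rule applies to any set of them. The probability that $x$ is regular and some advice string has more than $\lambda D$ exceptional points is thus at most
$$2^{\lambda D}\,N^{\lambda D+1}(\lambda N)^{-(\lambda D+1)}\le1/\lambda.$$

Combine this with Lemmas 3.2 and 3.4. With probability at least $1-3/\lambda$, for every $A\in\mathcal F$, the true sets $\Gamma_t$ arise from an advice string with at most $\lambda D$ exceptional points.

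*The other points succeed.* Let $a$ be non-exceptional, with $W(a)\subseteq A$. Since (E1) fails and the $\Gamma_t$ increase, the genuine continuation lies in $P(x_{\le a},\Gamma_a)$. Since (E3) fails, (2) gives
$$\pi(x_{\le a},X)\ge1/(2\Delta).\tag{3}$$

Put $\rho_j=|C_G(x_{\le a+j-G},X)|/|\Sigma|^G$. The failure of (E1) and (E2), the inclusion $\Gamma_t\subseteq X$, and (2) give
$$Q^{-j}|C_j(x_{\le a},X)|\le2\Delta\rho_jB^G.\tag{4}$$

If some $\rho_j\ge1/S$, guessing succeeds with probability at least $1-1/e$.

Otherwise, (4) bounds the expected number of live nodes at each depth of each tree by $2\Delta S$. The expected total is at most $8\Delta^2GS$, so the limit in step 3 is exceeded with probability at most $1/3$. By (3), $Y_2$ is empty with probability at most $e^{-2}$. Sliding therefore succeeds with probability at least $1-1/3-e^{-2}>1/2$. ∎

**Lemma 3.6 (Progress).** Fix $x$ and the state at the start of a round of $\mathsf{Forge}$. Suppose each slot's trial succeeds with probability at least $1/4$, and let $\nu_i$ be its output law conditioned on success. Except with probability $2^{-\Omega(\lambda)}$, the round either produces an output or removes from some $A_i$ a set of $\nu_i$-measure at least $1/(2k)$.

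*Proof.* Step 1 aborts with probability at most $sk(3/4)^\lambda$. Conditioned on not aborting, the $y_i^r$ are independent with laws $\nu_i$.

Fix $i$ and arbitrary $w_{i+1},\dots,w_k\in\mathcal T^n$. The variables
$$Z_r=\mathrm E_{w\sim\nu_i}\big[\mathsf{Detect}(y^r_{<i}\,w\,w_{>i})\big]-\mathsf{Detect}(y^r_{\le i}\,w_{>i})$$
are independent, have mean zero, and lie in $[-1,1]$. By Hoeffding's inequality (Appendix A), their average exceeds $1/(2k)$ with probability at most $e^{-k\Lambda}$. There are at most $k2^{knv}$ choices of $i$ and $w_{>i}$. So, except with probability $ke^{-\lambda}$, all these averages are at most $1/(2k)$, including those for the windows chosen in step 3.

Suppose the round produces no output. Then $\theta_1=1$. Put $\theta_{k+1}=0$. Since every row was rejected,
$$\theta_{i+1}=\frac1s\sum_r\mathsf{Detect}(y^r_{\le i}\,w_{>i})\qquad\text{for all }1\le i\le k.$$
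Some $i$ has $\theta_i-\theta_{i+1}\ge1/k$. For this $i$,
$$\mathrm E_{\nu_i}[f_i]\le\theta_{i+1}+\frac1{2k}\le\theta_i-\frac1{2k}.$$
Since $f_i\ge0$ and $\theta_i\le1$, it follows that $\Pr_{\nu_i}[f_i<\theta_i]\ge1/(2k)$. ∎

*Proof of Theorem 3.1.* Suppose first that $N\ge(kn\lambda)^7$, so that there are at least $km$ launch points.

*Trials succeed.* A test arising in $\mathsf{Forge}$ is determined by its slot, the number of completed rounds, and the $(s+1)k$ windows chosen in each round. Let $\mathcal F$ consist of all tests with such a description, allowing arbitrary windows. This family does not depend on $x$, and
$$|\mathcal F|\le k(R+1)2^{R(s+1)knv}\le2^{D_0}.$$
Fix an $x$ satisfying Lemma 3.5 for this family. Each group has $2\lambda D_0$ launch points, and $W_i\subseteq A_i$. Hence every trial in every round succeeds with probability at least $1/4$.

*The algorithm produces an output.* Regard a trial's launch point, guesses and entire trees as drawn in advance. The lists $Y_1,Y_2$ are then defined whether or not they are enumerated, and they can only shrink when the test shrinks. For slot $i$, put
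$$\Phi_i=\mathrm E\big[\ln(1+|Y_1|)+\ln(1+|Y_2|)\big].$$
Each list has at most $2^{nv}\mathsf{poly}(\lambda)$ entries, so $0\le\Phi_i\le2\Lambda$.

Suppose a trial returns a uniform entry of a list of size $M\ge1$, and the new test excludes $M'$ of its entries. That list's logarithm falls by at least $M'/(1+M)\ge M'/(2M)$. Thus $\Phi_i$ falls by at least half the probability that a trial returns a newly excluded window.

By Lemma 3.6, except with negligible probability, each round without output lowers $\sum_i\Phi_i$ by at least
$$\frac12\cdot\frac14\cdot\frac1{2k}=\frac1{16k}.$$
There can be at most $32k^2\Lambda<R$ such rounds.

*The output is valid.* Step 4 outputs a rejected collage. An output of step 2 is accepted, and each of its $k$ pieces consists of at most $\delta_s-4b$ genuine tokens followed by $G$ letters from $F(X)$. A window containing none of these letters in full has length at most
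$$(2b-1)+(\delta_s-4b)+(2b-1)<\delta_s.$$
Letters from $F(X)$ do not occur in $x$, so the output is a $\delta_s$-forgery.

A membership query to $A_i$ costs at most $Rs$ detector calls. The running time follows from (1).

Now suppose $k=1$ and $N\ge3n$. Let $A$ be the set of accepted $n$-token strings, and apply Lemma 3.5 with $\mathcal F=\{A\}$ and $D=0$. At the first launch point, output a rejected member of $W(a)$ if there is one. Otherwise run $\mathsf{Extend}$ up to $\lambda$ times. Any window it returns is a forgery, as above.

In both cases the success probability is $1-O(1/\lambda)$ for every choice of keys, over a random $\xi$. By averaging, some fixed $\xi$ achieves this probability over random keys. ∎

The hard model can be taken to be a polynomial-size circuit. The experiment reads $\xi$ at no more than $T2^v$ points, so a $T2^v$-wise independent function gives the same distribution of responses.

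## 4 A Matching Protocol

In this section $\ell,\alpha=O(\log\lambda)$ and, as in Fairoze et al., hash functions are random oracles. The protocol combines known ingredients, credited in Section 5. Its purpose is to show that the exponent in Theorem 3.1 is correct.

**Theorem 4.1.** Let $h\delta_s=\omega(\log\lambda)$, and take a signature scheme with signatures of $\lambda_\sigma\ge\lambda$ bits. There is a distortion-free scheme satisfying Assumption 2.2 that is $(k,n)$-robust for every $k$, where
$$n=\delta_s+(2+o(1))\lambda_\sigma/h.$$
Running its detector on a $\delta_s$-forgery yields a signature forgery.

### 4.1 Generation and Detection Algorithms

Let $c$ be the least multiple of $\ell$ with $\eta:=ch\ge2\log\lambda_\sigma$. A *chunk* of $c$ tokens has min-entropy at least $\eta$, and $\eta=\Theta(\log\lambda)$. Put $d=\lceil\sqrt{\log\lambda}\rceil$ and $\beta=\eta-2d$.

**Algorithm 3: $\mathsf{Embed}(H,u)$**, for $H:\mathcal T^c\to\{0,1\}^\beta$ and a target $u\in\{0,1\}^\beta$

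1. Sample $2^\eta$ independent candidates for the next chunk. Let $p$ be the empirical distribution of their hashes.
2. With probability $\min(1,2^\beta p(u))$, set $u'=u$. Otherwise draw $u'$ with probability proportional to $\max(0,p(u')-2^{-\beta})$.
3. Return a uniform entry among the candidates with hash $u'$.

Use a Reed–Solomon code over $\mathbb F_{2^\beta}$ of dimension $k_0=\lceil\lambda_\sigma/\beta\rceil$ and length $k_0+2\gamma\le2^\beta$, where $\gamma=\lceil k_0/d\rceil$. It corrects $\gamma$ errors. Put
$$L=c(k_0+2\gamma)=(1+o(1))\lambda_\sigma/h.$$

The keys are the signature keys together with a random $\lambda$-bit seed $r$. Generation begins with $\delta_s$ ordinary tokens. While at least $L$ tokens remain, let $\mathbf m$ be the last $\delta_s$ tokens and encode a signature on $\mathbf m$ as symbols $e_1,e_2,\dots$. Generate the $i$-th following chunk as
$$\mathsf{Embed}\big(H_1(r,\mathbf m,i,\cdot),\ e_i\oplus H_2(r,\mathbf m,i)\big).$$
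Sample any remainder normally.

At every offset, the detector reads a candidate $\mathbf m$, hashes the following chunks, removes the pads, decodes and verifies. It accepts if some signature is valid.

### 4.2 Formal Guarantees of the Protocol

**Lemma 4.2 (Embedding).** For independent uniform $H$ and $u$, the output of $\mathsf{Embed}$ has exactly the model's distribution. Its hash differs from $u$ with probability at most $2^{-d}$.

*Proof.* Given $H$ and the candidates, step 2 is a maximal coupling of the uniform law $U$ with $p$. So $u'$ has law $p$, and the returned index is uniform. This proves the first claim.

Two independently chosen indices hold equal chunks with probability at most $2^{1-\eta}$. Hence $\mathrm E\|p-U\|_2^2\le2^{1-\eta}$. By Cauchy–Schwarz,
$$\Pr[u'\ne u]=\tfrac12\mathrm E\|p-U\|_1\le\tfrac12\sqrt{2^{\beta+1-\eta}}\le2^{-d}.\qquad∎$$

*Proof of Theorem 4.1.* Consider an ideal experiment that uses a fresh hash function and pad for every chunk. By Lemma 4.2, its responses have exactly the model's distribution. It agrees with the real experiment until a message $\mathbf m$ repeats or the distinguisher queries the seed $r$.

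If a message equals an earlier one, even an overlapping one, its value is determined by the text generated before its start. In the ideal experiment, a given pair therefore collides with probability at most $2^{-\alpha\lfloor\delta_s/\ell\rfloor}$. Both bad events are negligible, which proves distortion-freeness.

In the ideal experiment, each chunk is wrong with probability at most $2^{-d}$ given the past. A codeword fails to decode with probability at most
$$\binom{k_0+2\gamma}{\gamma}2^{-d\gamma}\le\big(e(d+2)2^{-d}\big)^\gamma,$$
which is negligible. The message–signature pairs occupy the windows $x[jL:jL+\delta_s+L]$, and every window of $\delta_s+2L$ tokens contains one of them. This proves robustness.

Every signed message is a window of a response. So the message verified in a $\delta_s$-forgery was never signed. ∎

**Tightness.** An *ideal signature* is a secret random function with $\lambda_\sigma$-bit outputs, together with a public verification oracle. With $t$ verification calls, including those of the final detection, the forging probability is at most $t2^{-\lambda_\sigma}$. Theorem 3.1 also holds relative to this oracle.

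In this setting, for $\kappa\ge\lambda$, long responses and every polynomial $k$, the optimal excerpt length is therefore
$$n=\delta_s+(2\pm o(1))\,\kappa/h.$$
The same protocol detects the beginning of a response from only $\delta_s+(1+o(1))\kappa/h$ tokens.

### 4.3 Pooling with a Hidden Detector

**Proposition 4.3.** Let $\delta_s=\lceil\log^3\lambda\rceil$ and $n=\lceil\log^5\lambda\rceil$. For every polynomial $k$ there is a distortion-free, $(k,n)$-robust scheme with a secret seed $r$, of any polynomial length at least $\lambda$, with the following property. An adversary with watermarked responses, $t$ hash queries and no detector access forges with probability at most $2^{-(1-o(1))hkn}+t2^{-|r|}$.

*Proof.* Take $c,d,\beta$ as above with $\lambda_\sigma=\lambda$, so that $c=O(\log^2\lambda)$. After $\delta_s$ ordinary tokens, generate each chunk as $\mathsf{Embed}(H_1(r,\mathbf m,\cdot),H_2(r,\mathbf m))$, where $\mathbf m$ is the preceding $\delta_s$ tokens.

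Call a window $\mathbf mz$ of $\delta_s+c$ tokens a *hit* if $H_1(r,\mathbf m,z)=H_2(r,\mathbf m)$. The detector accepts a text if it has $kn$ tokens and contains $\theta=\lceil(1-2/d)kn/c\rceil$ hits with distinct $\mathbf m$.

Distortion-freeness and distinctness of the messages follow as before. Each $n$-token window contains between $(1-1/d)n/c$ and $n/c$ chunks together with their messages. In the ideal experiment, more than $n/(cd)$ of them are wrong with probability at most $(ed2^{-d})^{n/(cd)}$, which is negligible. A union bound over windows gives robustness.

Unless the adversary queries $r$, the values of $H_2$ on the distinct messages in a forgery are independent and uniform. It is then accepted with probability at most
$$\binom{kn}{\theta}2^{-\beta\theta}\le(6c\,2^{-\beta})^\theta=2^{-(1-o(1))hkn}.\qquad∎$$

For $k=\lambda$, this scheme is exponentially secure while its detector is hidden. Once the detector answers queries, Theorem 3.1 breaks it in quasi-polynomial time from one long response.

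## 5 Related Work

### 5.1 Unforgeable Watermarks

The closest work is Fairoze et al. (2025a), whose definitions we use. They note that $\delta_s\le\delta_c\le\delta_r$, and that their scheme has a sharp length threshold whereas statistical schemes gain evidence gradually.

Christ and Gunn (2024) also embed signatures for public attribution. Song and Shahabi (2025) develop general definitions of attribution. Lin et al. (2026) obtain unforgeability with robustness to substitutions, by having each block carry a robust signature on its predecessor. Their detector needs approximate copies of consecutive long blocks, which is consistent with our bound. Our protocol uses the same chaining, a form of which appears in the appendix of Fairoze et al.

### 5.2 Attacks and Impossibility Results

Zhang et al. (2024) and Francati et al. (2025) prove limits on resistance to removal, which apply to secret-key schemes as well. Fan et al. (2024) show that robustness and soundness conflict for an editing adversary. Fairoze et al. (2025b) study obstacles to robust public watermarks for images. These works do not quantify the excerpt length that unforgeability requires.

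Using the detector as an oracle goes back to Cox and Linnartz (1997). Milis et al. (2026) measure such attacks on statistical text watermarks. In their experiments, scores enable forgery while binary verdicts leave it near chance. Our result shows that binary verdicts do suffice, asymptotically and on a worst-case model.

### 5.3 Steganography and Proof Techniques

Dedić et al. (2009) use random channels to prove lower bounds for black-box steganography, and our hard model follows that approach. They also give high-rate embedding with error correction. Watermarking by selection among independent candidates appears in Bahri and Wieting (2024), and coupling a sample to a pseudorandom target appears in Christ and Gunn (2024).

Algorithm 2 is in the spirit of the boosting proof that high-entropy distributions can be simulated (Trevisan et al., 2009). Learning heavy elements is a standard device in black-box lower bounds (Barak and Mahmoody, 2007). Lemma 3.4 is a compression argument in the style of Gennaro and Trevisan (2000). To our knowledge, the trade-off between guessing and sliding, and its use against collages, are new.

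## 6 Conclusion

The security of a black-box public watermark that detects collages is at most half the entropy of one excerpt, up to a logarithmic term, however many excerpts the detector sees. Both the contiguity requirement and the factor of two in the scheme of Fairoze et al. are therefore necessary.

**Limitations and future work.** The attack is asymptotic. Its polynomial overhead is large, it uses a worst-case admissible model, and its forgeries need not be meaningful text. For $k>1$, some lower bound on the response length is necessary, since at $N=kn$ the only collage is the whole response. We have not determined the true threshold. Finally, the exact match uses ideal signatures. With a concrete signature scheme, the bounds differ by the ratio of its signature length to its security level.

## A Additional Preliminary

**Theorem A.1 (Hoeffding, 1963).** If $Z_1,\dots,Z_s\in[-1,1]$ are independent with mean zero, then for every $\epsilon>0$,
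$$\Pr\Big[\frac1s\sum_{r=1}^sZ_r\ge\epsilon\Big]\le e^{-s\epsilon^2/2}.$$
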